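# What Is an Unplayed Action Worth? Exact Minimax Regret of Linear Bandits with Hidden Low Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

When the actions of a stochastic linear bandit cluster around a hidden subspace containing the reward parameter, the agent can learn from actions that it never plays. We ask how many rewards such an action is worth. We answer exactly for Gaussian decision sets in which the reward parameter is a leading direction of an $m$-dimensional subspace of $\mathbb R^d$. At every horizon $T\ge d$, the minimax regret equals an explicit curve up to a relative error $O(\sqrt{m/d})$. The curve comes from one scalar equation, in which the learning speeds due to actions and to rewards add. It is attained without projection or optimism, by greedy ridge regression that gives the unplayed actions *negative* weight. With $K$ actions per round, we also show that every policy that discards the unplayed actions loses a factor of order at least $K/\log K$ over long horizons.

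## 1 Introduction

In a stochastic linear bandit (SLB), an agent repeatedly receives a decision set of $K$ vectors in $\mathbb R^d$, plays one, and observes a noisy linear reward. Its performance is measured by regret against an oracle that knows the reward parameter. Standard algorithms such as OFUL (Abbasi-Yadkori et al., 2011) regress the rewards on the played actions and discard the other $K-1$ vectors of each round.

Lale et al. (2019) observed that this can be wasteful. In their model, every action is a noisy copy of a vector in a hidden subspace, and the reward parameter lies in the same subspace. Their algorithm PSLB runs principal component analysis (PCA) on all observed actions. It then acts optimistically over the intersection of a projected confidence set and an ambient one. Its stated guarantee is the smaller of two $\widetilde O(\sqrt T)$ bounds. In their experiments, the single dominant eigenvector of the actions was enough to predict the rewards.

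This model has two sources of information about one parameter, and an upper bound cannot tell us how they compare. *How many rewards is an unplayed action worth, and how should the two be combined?* An answer requires the optimal regret together with its constant, including during the first $O(d)$ rounds, when PCA is inconsistent.

**Contributions:** We answer the question for Gaussian actions when the reward parameter is a leading eigenvector of their covariance. Let $\lambda$ be the strength of this direction and $R^2$ the variance of the reward noise. After $t$ rounds, the best predictor leaves unexplained a fraction $w$ of the variance of an action's mean reward, where to leading order

$$
\frac dt=\underbrace{K\lambda^2w}_{\text{observed actions}}+\underbrace{\frac{(1+\lambda)\,w\,(1+\lambda w)^2}{(1-w)\,\big(R^2+(1+\lambda)w\big)}}_{\text{rewards}} .\tag{1}
$$

We prove that (1) determines the minimax regret, with a finite-sample error bound valid at all horizons. The optimum is attained by an algorithm that we call Signed Ridge Linear Bandit (SRLB). In the long run, one observed action is worth $\lambda^2R^2/(1+\lambda)$ rewards. We also prove a lower bound for all policies that discard unplayed actions, OFUL included.

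The closest earlier result is the exact Bayes regret of Singhvi et al. (2026) for isotropic actions and horizons proportional to $d$. That is the case $\lambda=0$, in which unplayed actions carry no information.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. We fix $K\ge2$, $\lambda\ge0$ and $R>0$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(K,\lambda,R)$.

**Model:** Let $P$ be the orthogonal projection onto an unknown $m$-dimensional subspace of $\mathbb R^d$. In round $t$, the agent sees the actions

$$\hat x_{t,i}=x_{t,i}+\psi_{t,i},\qquad i=1,\dots,K,$$

where $x_{t,i}$ lies in the subspace and $\psi_{t,i}$ is a perturbation. We identify the decision set with the $K\times d$ matrix $D_t$ having these rows. The agent picks an index $i_t$, plays $\hat X_t=\hat x_{t,i_t}$, and observes $r_t=\langle\hat X_t,\theta\rangle+\eta_t$, where $P\theta=\theta$. The regret is

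$$R_T=\sum_{t=1}^T\Big(\max_i\langle\hat x_{t,i},\theta\rangle-\langle\hat X_t,\theta\rangle\Big).$$

**Assumption 1 (Gaussian Actions and Noise).** The variables $x_{t,i}\sim N(0,\Sigma_x)$, $\psi_{t,i}\sim N(0,I)$ and $\eta_t\sim N(0,R^2)$ are all independent, and $\Sigma_x=P\Sigma_xP$.

**Assumption 2 (Leading Direction).** $\|\theta\|=1$, $\|\Sigma_x\|=\lambda$ and $\Sigma_x\theta=\lambda\theta$.

Any known perturbation variance and parameter norm reduce to this normalization by rescaling. If the hidden spectrum is flat, meaning $\Sigma_x=\lambda P$, then every unit vector in the subspace satisfies Assumption 2. This includes the case $m=1$.

An *instance* is a triple $(P,\Sigma_x,\theta)$ satisfying both assumptions. Its *random rotation* is $(OPO^\top,O\Sigma_xO^\top,O\theta)$, where $O$ is Haar distributed on the orthogonal group.

Let $\mathcal F_t$ be generated by the policy's random seed and $(D_s,i_s,r_s)_{s\le t}$. A policy chooses $i_{t+1}$ from $\mathcal F_t$ and $D_{t+1}$. Let $\mathcal H_t$ be generated by the seed and $(\hat X_s,i_s,r_s)_{s\le t}$. A policy is *forgetful* if it chooses $i_{t+1}$ from $\mathcal H_t$ and $D_{t+1}$. OFUL, linear Thompson sampling and greedy least squares are all forgetful.

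Finally, with $g_1,\dots,g_K$ independent standard normals, define

$$
\Sigma=I+\Sigma_x,\qquad \kappa=\frac{\lambda}{1+\lambda},\qquad \mathcal I(k)=k\lambda^2+\frac{1+\lambda}{R^2},
$$

$$
\mu_K=\mathbb E\max_i g_i,\qquad \nu_K=\mathbb E\max_i g_i^2 .
$$

The right side of (1) increases from $0$ to $\infty$ on $(0,1)$. For $t\ge1$, let $w_t$ be the unique solution in this interval, and put $w_0=1$. The *regret curve* is

$$
\Psi_T=\mu_K\sqrt{1+\lambda}\,\sum_{t=0}^{T-1}\big(1-\sqrt{1-w_t}\big).\tag{2}
$$

## 3 Overview of SRLB

SRLB keeps one Gram matrix of all observed actions and another of the played actions. It needs neither $m$ nor $T$.

> **Algorithm 1: SRLB**
>
> **Input:** $\lambda,R$. Set $\hat\theta_0=0$. For $t=1,2,\dots$:
>
> 1. Play the action in $D_t$ maximizing $\langle\hat x_{t,i},\hat\theta_{t-1}\rangle$, breaking ties by smallest index. Observe $r_t$.
> 2. Update $S_t=\sum_{s\le t}D_s^\top D_s$, $\;G_t=\sum_{s\le t}\hat X_s\hat X_s^\top$ and $h_t=R^{-2}\sum_{s\le t}r_s\hat X_s$.
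> 3. Set $M_t=(d+K\lambda t)I-\kappa S_t+R^{-2}G_t$ and $\hat\theta_t=M_t^\dagger h_t$.

Here $\dagger$ is the Moore–Penrose inverse. We use the same notation for these statistics under any policy.

### 3.1 Signed Least Squares

When $M_t\succ0$, the estimate minimizes

$$
R^{-2}\sum_{s\le t}\big(r_s-\langle\hat X_s,\vartheta\rangle\big)^2-\kappa\sum_{s\le t}\|D_s\vartheta\|^2+(d+K\lambda t)\|\vartheta\|^2
$$

over $\vartheta\in\mathbb R^d$. An unplayed action thus enters as an observation with reward zero and weight $-\kappa$. This favors directions in which the actions vary widely. The ridge coefficient is, to leading order, the Lagrange multiplier of the constraint $\|\theta\|=1$ in the posterior.

### 3.2 Greedy Action

There is no exploration bonus and no warm-up. We will show that every policy's data give the same leading estimation error, so exploration cannot improve the leading regret.

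## 4 Theoretical Analysis of SRLB

We state the two main results and then describe their components. Throughout, $1\le m\le c_0d$ for a sufficiently small constant $c_0=c_0(K,\lambda,R)>0$. Put

$$\mathcal E_T=\sqrt{md}\,\log(2+T/d).$$

**Theorem 1 (Exact Minimax Regret).** *For every $T\ge1$:*

*(a) On every instance, SRLB satisfies $\mathbb ER_T\le\Psi_T+C\mathcal E_T$.*

*(b) On the random rotation of any instance, every policy satisfies $\mathbb ER_T\ge\Psi_T-C\mathcal E_T$.*

*Moreover, $\Psi_T\asymp d\log(1+T/d)$. Hence, uniformly over $T\ge d$, the minimax regret is $\big(1+O(\sqrt{m/d})\big)\Psi_T$. In this range,*

$$
\Psi_T=\frac{\mu_K\sqrt{1+\lambda}}{2\,\mathcal I(K)}\;d\log\frac Td+O(d).\tag{3}
$$

**Theorem 2 (Cost of Discarding Unplayed Actions).** *For every $T\ge1$, on the random rotation of any instance, every forgetful policy satisfies*

$$
\mathbb ER_T\ge\frac{\mu_K\sqrt{1+\lambda}}{2\,\mathcal I(\nu_K)}\;d\log\Big(1+\frac{\mathcal I(\nu_K)\,T}{d}\Big)-C\mathcal E_T .
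$$

For the components, fix $t\ge1$ and write

$$
n=d+t,\qquad \varepsilon=\frac{\sqrt{md}}n,\qquad w=w_t,\qquad \tau=\frac{(1+\lambda)w}{1+\lambda w}.\tag{4}
$$

### 4.1 Signed Design Analysis

The matrix $M_t$ has negative weights and depends on the agent's choices. Neither feature prevents a precise description of its inverse.

**Lemma 3 (Signed Design).** *There is a constant $c_1>0$ with the following property. Let $\mathcal G=\{M_t\succeq c_1nI\}$. Let $Q=M_t^{-1}$ on $\mathcal G$ and $Q=0$ otherwise. For every instance and every policy,*

$$\Pr(\mathcal G^c)\le Ce^{-cn},\qquad \|\operatorname{tr}Q-\tau\|_{L^2}\le C\varepsilon .$$

The proof is in Appendix A. A Gaussian comparison gives positivity simultaneously for all $K^t$ sequences of choices. We then replace the rounds one at a time by a multiple of the identity, chosen so that the trace of the inverse barely moves. Equation (1) is the consistency condition for that multiple.

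### 4.2 Estimation Error Analysis

**Theorem 4 (Estimation Error under Any Policy).** *Let $v=(\hat\theta_t-\theta)\mathbf 1_{\mathcal G}$. On the random rotation of any instance, for every policy,*

$$\big\|\,\|v\|^2-\tau\big\|_{L^2}\le C\varepsilon,\qquad \mathbb E\|Pv+\tau\theta\|^2\le Cm/n .$$

The posterior is not Gaussian, and it involves the whole unknown subspace. Appendix B avoids computing it by integrating by parts on the orthogonal group. The resulting score vector equals $h_t-M_t\theta$ up to a small remainder confined to $m$ dimensions. This yields approximate versions of the moment identities of $N(\hat\theta_t,M_t^{-1})$.

### 4.3 Regret Analysis

The reward of SRLB depends only on the angle between $\hat\theta_t$ and $\theta$ in the $\Sigma$ inner product. Theorem 4 controls this angle, and rotation equivariance transfers the bound to each fixed instance.

The lower bound has an extra difficulty. The current decision set is itself informative about $\theta$, so the best choice need not maximize a linear score fixed in advance. We integrate by parts once more, after revealing the decision set, to bound the reward of any choice rule (Lemma 7).

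Theorem 2 uses the same lemma. A forgetful agent learns about the discarded actions only through the index that it chose. This contributes $O(1)$ to the squared norm of the score increment, whereas a retained action contributes order $d$. The proofs are in Appendix C.

## 5 Examples

These examples evaluate the formulas above. They describe the limit $m/d\to0$ with $K$ fixed.

**The exchange rate.** Equation (1) gives the speed $d/t$ at which accuracy $w$ is reached. Each additional action per round adds exactly $\lambda^2w$ to it. Dividing by the reward term, one observed action is worth

$$\frac{\lambda^2(1-w)\big(R^2+(1+\lambda)w\big)}{(1+\lambda)(1+\lambda w)^2}$$

rewards. This vanishes at the start, when $w=1$, and tends to $\lambda^2R^2/(1+\lambda)$ as $w\to0$.

**Projection alone.** Let $m=1$, $\lambda>0$ and $Kt/d\to\phi$. The top principal component of the observed actions has limiting squared overlap $q=(\phi\lambda^2-1)_+/(\phi\lambda^2+\lambda)$ with $\theta$ (Paul, 2007; Nadler, 2008). Projection onto it leaves unexplained the fraction

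$$\frac{1-q}{1+\lambda q}=\min\Big\{1,\frac1{\phi\lambda^2}\Big\}.$$

This is the solution of (1) with the reward term deleted, capped at one. Projection therefore learns nothing for $d/(K\lambda^2)$ rounds. The optimal curve has no such delay and is strictly better at every $\phi>0$.

**Large decision sets.** As $T/d\to\infty$, Theorems 1 and 2 show that discarding unplayed actions multiplies the minimax regret by at least $\mathcal I(K)/\mathcal I(\nu_K)$. For $\lambda>0$ this exceeds one, because $\nu_K<K$. The bound $\Pr(\max_i g_i^2>u)\le Ke^{-u/2}$ gives $\nu_K\le2\log K+2$, so the factor grows at least as $K/\log K$. For $K=1000$ and $\lambda=R=1$, it exceeds $56$.

## 6 Related Work

The model and the idea of learning from unplayed actions are due to Lale et al. (2019). Their analysis concerns general bounded distributions and arbitrary parameters in the subspace. We assume more and obtain matching bounds with exact constants. Dasarathy et al. (2026) study low rank actions with missing coordinates.

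Random contexts are known to make greedy policies effective (Kannan et al., 2018; Bastani et al., 2021). Logarithmic regret and its necessity go back at least to Goldenshluger and Zeevi (2013). The new content of (3) is its constant and its dependence on the unplayed actions.

Singhvi et al. (2026) determine the Bayes regret for isotropic actions and a Gaussian prior when $T$ is proportional to $d$, and show that greedy selection attains it. They also treat posterior sampling, non-Gaussian coordinates and growing $K$, which we do not. Manikantan and Bhattacharjee (2026) show that adaptive selection preserves the Marchenko–Pastur law. The principle that selection cannot change the leading estimation error appears in both papers. At $\lambda=0$, equation (1) reduces to their equation for the posterior variance. Even in that case, Theorem 1 adds a matching guarantee for every fixed unit parameter, uniformly over all horizons.

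The PCA threshold is the transition of Baik et al. (2005). Above it, $\kappa\|S_t\|\approx d+K\lambda t$, so our penalty is approximately $\kappa(\|S_t\|I-S_t)$. This is the form of the quadratic pcLasso penalty, which Tay et al. (2018) proposed for supervised regression. Lelarge and Miolane (2019) compute the exact value of unlabeled data in a nonsequential Gaussian mixture problem.

Our tools also have predecessors. The integration by parts is the device behind the van Trees inequality (Gill and Levit, 1995; Jupp, 2010). The comparison process is that of Gordon (1985). The interpolation in Lemma 3 is a discrete form of the method of characteristics for resolvents (see von Soosten and Warzel, 2019). The fact that a short message carries little Fisher information was developed by Barnes et al. (2020).

## 7 Conclusion

We determined the value of an unplayed action in a Gaussian linear bandit with hidden low rank structure. Actions and rewards contribute additively to the speed of learning, and one signed ridge regression realizes both contributions.

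Our results require known $\lambda$ and $R$, and their error constants depend on $K$. They do not give the exact regret when $m$ is proportional to $d$, or when $\theta$ is spread over unequal eigenvalues. We also do not claim that the constant in Theorem 2 is attained by a forgetful policy.

## Appendix A: Signed Design Analysis, Proof of Lemma 3

We use three standard Gaussian facts (see Davidson and Szarek, 2001).

- **Sudakov–Fernique.** If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
- **Concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell\sqrt{2u}$ with probability at most $e^{-u}$.
- **Smallest singular value.** A standard Gaussian $N\times d$ matrix $\mathbf Z$ satisfies $\min_{\|a\|=1}\|\mathbf Za\|\ge\sqrt N-\sqrt d-\sqrt{2u}$ with probability at least $1-e^{-u}$.

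Also, for a decision set $D$ and a deterministic $d\times d$ matrix $A$,

$$
\|DAD^\top-(\operatorname{tr}A)I_K\|_{L^4}\le C\sqrt{md}\,\|A\|.\tag{5}
$$

Indeed, entry $(i,j)$ of $DAD^\top$ is a Gaussian quadratic form with mean $\delta_{ij}\operatorname{tr}(A\Sigma)$ and centered $L^4$ norm at most $C\sqrt d\,\|A\|$. Moreover, $|\operatorname{tr}(A\Sigma_x)|\le\lambda m\|A\|$. Taking $A=I$ shows that $\|D\|^2$ has $L^4$ norm at most $Cd$.

**Lemma 5.** *For $s\ge0$ and $u\ge0$, with probability at least $1-2e^{-u}$, whatever actions are played,*

$$M_s\succeq\big(c(d+s)-C(m+u)\big)I.$$

*Proof.* The case $s=0$ is immediate. Otherwise, stack the $N=Ks$ observed actions as the rows of $\mathbf Z\Sigma^{1/2}$, with $\mathbf Z$ standard Gaussian. Put $\beta=\min\{1/2,R^{-2}\}$. For $y\in\mathbb R^{N}$, define

$$|y|_*^2=\sum_{j\le s}\Big(\sum_{i\le K}y_{j,i}^2-\beta\min_{i\le K}y_{j,i}^2\Big).$$

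The function $|\cdot|_*$ is a maximum of weighted Euclidean norms, so it is a norm. Since $|y|_*\le\|y\|$, its dual unit ball $\mathcal B$ lies in the Euclidean unit ball.

Let $L=\max_{\|a\|=1}|\mathbf Z\Sigma^{1/2}a|_*$. As $\kappa\beta\le R^{-2}$, every sequence of choices satisfies

$$M_s\succeq(d+\lambda N-\kappa L^2)I.\tag{6}$$

For $b\in\mathcal B$ and $p=\Sigma^{1/2}a$ with $\|a\|=1$, compare the processes

$$b^\top\mathbf Zp+\|b\|\|p\|g_0\qquad\text{and}\qquad\|p\|\langle g,b\rangle+\|b\|\langle g',p\rangle,$$

where $g_0,g,g'$ are independent standard Gaussians of dimensions $1,N,d$, independent of $\mathbf Z$. Their variances agree. The covariance of the first exceeds that of the second by

$$(\|b\|\|b'\|-\langle b,b'\rangle)(\|p\|\|p'\|-\langle p,p'\rangle)\ge0.$$

Jensen's inequality in $g_0$ and Sudakov–Fernique give

$$\mathbb EL\le\mathbb E\max_p\big(\|p\|\,|g|_*+|\langle g',p\rangle|\big).\tag{7}$$

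Here $\mathbb E|g|_*^2=N-c_2s$, where $c_2=\beta\,\mathbb E\min_{i\le K}g_i^2>0$.

*Case $\lambda>0$.* With $\alpha=\|Pa\|^2$, the expression maximized in (7) is at most

$$\sqrt{1+\lambda\alpha}\,|g|_*+\sqrt{1-\alpha}\,\|g'\|+\sqrt{1+\lambda}\,\|Pg'\|.$$

By Cauchy–Schwarz, the first two terms sum to at most $\sqrt{1+\lambda}\,(|g|_*^2+\|g'\|^2/\lambda)^{1/2}$. They also sum to at most $\sqrt{1+\lambda}\,\|g\|+\|g'\|$. Hence $\sqrt\kappa\,\mathbb EL\le\sqrt{\Lambda}+\sqrt{\lambda m}$, where

$$\Lambda=\min\Big\{d+\lambda N-\lambda c_2s,\ \big(\sqrt{\lambda N}+\sqrt{\kappa d}\big)^2\Big\}.$$

It follows that

$$d+\lambda N-\Lambda\ge\max\{\lambda c_2s,\ (1-\kappa)d/2-Cs\}\ge2c(d+s).$$

The function $L$ is $\sqrt{1+\lambda}$-Lipschitz in $\mathbf Z$. Thus, with probability at least $1-e^{-u}$,

$$\kappa L^2\le\big(\sqrt\Lambda+\sqrt{\lambda m}+\sqrt{2\lambda u}\big)^2\le\Lambda+c(d+s)+C(m+u),$$

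where we used $\Lambda\le C(d+s)$. Now apply (6).

*Case $\lambda=0$.* Put $\delta=\sqrt d+\sqrt{2u}$. By (7), concentration and the singular value bound, with probability at least $1-2e^{-u}$ every unit vector $a$ satisfies

$$|\mathbf Za|_*\le\sqrt{N-c_2s}+\delta,\qquad\|\mathbf Za\|\ge\sqrt N-\delta.$$

Therefore

$$\beta\,a^\top G_sa\ge\|\mathbf Za\|^2-|\mathbf Za|_*^2\ge c_2s-4\delta\sqrt N-\delta^2\ge c_2s/2-C(d+u).$$

The claim follows from $M_s\succeq dI+c'G_s$, with $c'\le R^{-2}$ a sufficiently small constant. ∎

*Proof of Lemma 3.* **The scalar equation.** Definition (4) gives

$$
1-\kappa\tau=\frac1{1+\lambda w},\qquad\frac{\tau}{1-\kappa\tau}=(1+\lambda)w,\qquad1-\tau=\frac{1-w}{1+\lambda w}.\tag{8}
$$

Define

$$\chi=\frac{R^{-2}-\kappa}{1+(R^{-2}-\kappa)\tau}-\frac{(K-1)\kappa}{1-\kappa\tau},\qquad\gamma=K\lambda+\chi .$$

Using (8) and $\lambda-\kappa=\kappa\lambda$, we obtain

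$$\gamma=K\kappa\lambda(1-w)+\frac{(1+\lambda w)^2}{R^2+(1+\lambda)w}\in[c,C].$$

The right side of (1) equals $\gamma\tau/(1-\tau)$. Hence

$$
\tau=\frac d{d+t\gamma},\qquad w\asymp\tau\asymp\frac dn,\qquad1-w\asymp1-\tau\asymp\frac tn.\tag{9}
$$

**Interpolation.** For $0\le s\le t$, let $\widetilde M_s=M_s+(t-s)\gamma I$. Then $\widetilde M_t=M_t$ and $\operatorname{tr}\widetilde M_0^{-1}=\tau$. Let $\mathcal G_s\in\mathcal F_s$ be the event that $\widetilde M_j\succeq c_1nI$ for all $j\le s$.

Apply Lemma 5 to each $s\le t$, with $u$ a small constant multiple of $n$. For sufficiently small $c_0$ and $c_1$, a union bound gives $\Pr(\mathcal G_t^c)\le Ce^{-cn}$. Since $\mathcal G_t\subseteq\mathcal G$, the first claim follows.

**One step.** Fix $s<t$ and write $D=D_{s+1}$. Let $W$ be the $K\times K$ diagonal matrix with entry $R^{-2}-\kappa$ at the played index and $-\kappa$ elsewhere. Whichever index is played,

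$$\widetilde M_{s+1}-\widetilde M_s=D^\top WD-\chi I,\qquad\operatorname{tr}\big(W(I+\tau W)^{-1}\big)=\chi,$$

and $I+\tau W\succeq(1-\kappa)I$.

Work on $\mathcal G_{s+1}$, and put $Q_0=\widetilde M_s^{-1}$, $Q_1=\widetilde M_{s+1}^{-1}$ and $Y=DQ_0Q_1D^\top$. Both inverses have norm at most $C/n$. The resolvent identity reads

$$Q_1-Q_0=\chi Q_1Q_0-Q_1D^\top WDQ_0.\tag{10}$$

Taking its trace, and the trace of its product with $Q_0$, gives

$$\operatorname{tr}Q_1-\operatorname{tr}Q_0=\chi\operatorname{tr}(Q_1Q_0)-\operatorname{tr}(WY),$$

$$|\operatorname{tr}(Q_1Q_0)-\operatorname{tr}Q_0^2|\le C(d+\|D\|^2)/n^3 .$$

Multiplying (10) by $DQ_0$ on the left and $D^\top$ on the right gives

$$Y(I+\tau W)=DQ_0^2D^\top-YW(DQ_0D^\top-\tau I)+\chi DQ_0Q_1Q_0D^\top .$$

Solve for the $Y$ on the left, and use $\|Y\|\le C\|D\|^2/n^2$ on the right. The main term of $\operatorname{tr}(WY)$ is $\chi\operatorname{tr}Q_0^2$, which cancels. What remains is

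$$
|\operatorname{tr}Q_1-\operatorname{tr}Q_0|\le C\Big(\|DQ_0^2D^\top-(\operatorname{tr}Q_0^2)I\|+\frac{\|D\|^2}{n^2}\|DQ_0D^\top-\tau I\|+\frac{d+\|D\|^2}{n^3}\Big).
$$

The right side does not involve the played index, and $D$ is independent of $\mathcal F_s$. By (5), on $\mathcal G_s$ its conditional $L^2$ norm is at most

$$C\varepsilon/n+C(d/n^2)\,|\operatorname{tr}Q_0-\tau|.$$

**Iteration.** The numbers $\delta_s=\|(\operatorname{tr}\widetilde M_s^{-1}-\tau)\mathbf 1_{\mathcal G_s}\|_{L^2}$ therefore satisfy

$$\delta_0=0,\qquad\delta_{s+1}\le(1+Cd/n^2)\,\delta_s+C\varepsilon/n.$$

Since $t\le n$ and $td\le n^2$, we get $\delta_t\le C\varepsilon$. On $\mathcal G_t^c$ we have $|\operatorname{tr}Q-\tau|\le C$, so this event contributes at most $Ce^{-cn}\le C\varepsilon$. ∎

## Appendix B: Estimation Error Analysis, Proof of Theorem 4

From now on the instance is randomly rotated, and $P,\Sigma,\theta$ denote functions of $O$. Put

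$$B=I-\Sigma^{-1},\qquad H=\kappa I-B,\qquad\Pi=I-\theta\theta^\top .$$

Then $B=PBP$, $B\theta=\kappa\theta$, $H\theta=0$ and $0\preceq H\preceq\kappa I$.

For a smooth function $F$ of $O$ and a vector $a\in\mathbb R^d$, define

$$\nabla_aF=\frac{d}{du}\Big|_{u=0}F\big(e^{u(a\theta^\top-\theta a^\top)}O\big).$$

If $F$ is $\mathbb R^d$-valued, $\nabla F$ denotes the matrix of the linear map $a\mapsto\nabla_aF$. Direct differentiation gives

$$\nabla\theta=\Pi,\qquad\nabla_aP=(I-P)a\theta^\top+\theta a^\top(I-P).\tag{11}$$

With $\eta_s=r_s-\langle\hat X_s,\theta\rangle$, define the score increments and the score by

$$\xi_s=HD_s^\top D_s\theta+R^{-2}\eta_s\Pi\hat X_s,\qquad\Xi_t=\sum_{s\le t}\xi_s-(d-1)\theta .$$

The $\xi_s$ are orthogonal to $\theta$. Given $O$, they are martingale differences, because $H\Sigma\theta=0$.

**Lemma 6 (Integration by Parts).** *Let $F$ be an $\mathbb R^d$-valued function of the history $\mathcal F_t$ and of $O$, smooth in $O$. Then*

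$$\mathbb E\big[\langle F,\Xi_t\rangle+\operatorname{tr}\nabla F\,\big|\,\mathcal F_t\big]=0.$$

*The same holds when $D_{t+1}$ is added to the history and $HD_{t+1}^\top D_{t+1}\theta$ is added to $\Xi_t$.*

*Proof.* Neither the policy's choice rule nor $\det\Sigma$ depends on $O$. The posterior density with respect to Haar measure is therefore proportional to $e^\ell$, where

$$\ell=\frac12\operatorname{tr}(BS_t)-\frac1{2R^2}\sum_{s\le t}\big(r_s-\langle\hat X_s,\theta\rangle\big)^2 .$$

For a skew-symmetric $\Omega$, let $\partial_\Omega$ denote differentiation along $e^{u\Omega}O$ at $u=0$. Since $\partial_\Omega B=\Omega B-B\Omega$,

$$\partial_\Omega\ell=\operatorname{tr}(\Omega BS_t)+R^{-2}\sum_{s\le t}\eta_s\langle\hat X_s,\Omega\theta\rangle.$$

In particular, $\nabla_a\ell=\langle a,\sum_s\xi_s\rangle$.

Invariance of Haar measure gives $\mathbb E[\partial_\Omega f+f\,\partial_\Omega\ell\mid\mathcal F_t]=0$ for every fixed $\Omega$ and smooth scalar $f$. Apply this with $\Omega=\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top$ and $f=F_i\theta_j$, and sum over all $i,j$. The three resulting sums are

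$$\sum_{i,j}\theta_j\,\partial_\Omega F_i=\operatorname{tr}\nabla F,\qquad\sum_{i,j}F_i\,\partial_\Omega\theta_j=-(d-1)\langle F,\theta\rangle,\qquad\sum_{i,j}f\,\partial_\Omega\ell=\Big\langle F,\sum_s\xi_s\Big\rangle .$$

This proves the first claim. Revealing $D_{t+1}$ only replaces $S_t$ by $S_t+D_{t+1}^\top D_{t+1}$ in $\ell$, which proves the second. ∎

All test functions below, and their derivatives, are bounded by polynomials in the norms of the actions and noises. We may therefore take unconditional expectations.

*Proof of Theorem 4.* The definitions give $\Xi_t=h_t-M_t\theta-\Delta$, where

$$\Delta=-\theta+\sum_{s\le t}\Big(BD_s^\top D_s\theta-K\lambda\theta+R^{-2}\eta_s\langle\hat X_s,\theta\rangle\theta\Big).$$

Condition on $O$. The summands lie in the range of $P$, and they are martingale differences because $B\Sigma\theta=\lambda\theta$. Each of their $m$ coordinates in an orthonormal basis of this range has $L^4$ norm at most $C$.

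Burkholder's inequality states that $\|\sum_sY_s\|_{L^4}^2\le C\sum_s\|Y_s\|_{L^4}^2$ for real martingale differences $Y_s$. Applying it to each coordinate gives $\|\Delta\|_{L^4}\le C\sqrt{mn}$. Hence, with $\zeta=Q\Delta$,

$$Q\,\Xi_t=v-\zeta,\qquad\|\zeta\|_{L^4}\le C\sqrt{m/n}.\tag{12}$$

The matrix $Q$ and the event $\mathcal G$ depend only on the history. Lemma 6 with $F=Q\Phi$ therefore gives

$$\mathbb E\langle\Phi,v\rangle=\mathbb E\langle\Phi,\zeta\rangle-\mathbb E\operatorname{tr}(Q\nabla\Phi).\tag{13}$$

Write $\hat\tau=\operatorname{tr}Q\le Cd/n$. On $\mathcal G$ we have $\nabla v=-\Pi$. Off $\mathcal G$, the quantities $Q$, $v$ and $\hat\tau$ all vanish.

**The norm of the error.** Let $Z=\|v\|^2-\hat\tau$ and $\Phi=Zv$. Then $\nabla\Phi=-(ZI+2vv^\top)\Pi$, and (13) becomes

$$\mathbb EZ^2=\mathbb E\big[Z\langle v,\zeta\rangle-Z\,\theta^\top Q\theta+2v^\top\Pi Qv\big].$$

Apply $|Zx|\le Z^2/4+x^2$ to the first two terms. Then use $\|v\|^2\le|Z|+Cd/n$ and (12):

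$$\mathbb EZ^2\le C\,\mathbb E\Big[\|v\|^2\Big(\|\zeta\|^2+\frac1n\Big)\Big]+\frac C{n^2}\le C\frac mn\|Z\|_{L^2}+C\varepsilon^2 .$$

Since $m/n\le\varepsilon$, we get $\|Z\|_{L^2}\le C\varepsilon$. Lemma 3 now gives the first claim. In particular, $\mathbb E\|v\|^2\le C$.

**The error inside the subspace.** Let $\Phi=U:=Pv+\hat\tau\theta$. By (11), on $\mathcal G$,

$$\nabla U=\langle\theta,v\rangle(I-P)+\theta v^\top(I-P)-P\Pi+\hat\tau\Pi .$$

Since $P$ has rank $m$ and $\langle\theta,U\rangle=\langle\theta,v\rangle+\hat\tau$,

$$\operatorname{tr}(Q\nabla U)=\hat\tau\langle\theta,U\rangle+O\big((1+\|v\|)\,m/n\big).$$

Also $\langle U,v\rangle=\langle U,Pv\rangle=\|U\|^2-\hat\tau\langle\theta,U\rangle$. The terms $\hat\tau\langle\theta,U\rangle$ cancel in (13), leaving

$$\mathbb E\|U\|^2=\mathbb E\langle U,\zeta\rangle+O(m/n).$$

By (12), $\mathbb E\|U\|^2\le Cm/n$. Lemma 3 lets us replace $\hat\tau$ by $\tau$, since $\varepsilon^2\le m/n$. ∎

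## Appendix C: Regret Analysis, Proofs of Theorems 1 and 2

The oracle's expected reward in each round is $\mu_K\sqrt{1+\lambda}$. In the first round every policy has expected reward zero, because $O\mapsto-O$ fixes $\Sigma$ and reverses $\theta$. This matches the term $t=0$ of (2). Splitting the sum at $t=d$ gives

$$
\sum_{t=1}^{T}\left(\sqrt{\frac{md}{t(d+t)}}+\min\Big\{1,\frac{m(d+t)}{t^2}\Big\}\right)\le C\mathcal E_T.\tag{14}
$$

The first summand is $\varepsilon\sqrt{n/t}$.

**Lemma 7 (Reward Bound).** *Fix $t\ge1$ and a $\sigma$-algebra $\mathcal H\subseteq\mathcal F_t$ such that $i_{t+1}$ is determined by $\mathcal H$ and $D_{t+1}$. Let $w\in(0,1)$ be any number for which $\tau=(1+\lambda)w/(1+\lambda w)$ satisfies $\tau\le Cd/n$ and $1-\tau\ge ct/n$. Let $Q$ be any symmetric $\mathcal H$-measurable matrix, and put $z=Q\,\mathbb E[\Xi_t\mid\mathcal H,O]$. Suppose that*

$$\|Q\|\le C/n,\qquad\mathbb E|\operatorname{tr}Q-\tau|\le C\varepsilon,$$

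$$\mathbb E\|z\|^2\le\tau+C\varepsilon,\qquad\mathbb E\|Pz+\tau\theta\|^2\le Cm/n .$$

*Then*

$$\mathbb E\langle\hat X_{t+1},\theta\rangle\le\mu_K\sqrt{(1+\lambda)(1-w)}+C\varepsilon\sqrt{n/t}.$$

*Proof.* Write $D=D_{t+1}$, $i=i_{t+1}$ and $y=D\theta$. Once $D$ is added to the history, $F=Q\hat X_{t+1}$ does not depend on $O$. The second part of Lemma 6 gives

$$\mathbb E\langle\hat X_{t+1},Q\,\Xi_t\rangle+\mathbb E\big[(DQHD^\top y)_i\big]=0.$$

Given $O$, the matrix $D$ is independent of $\mathcal F_t$. The first term therefore equals $\mathbb E\langle\hat X_{t+1},z\rangle$. By (5) and $\operatorname{tr}(QH)=\kappa\operatorname{tr}Q+O(m/n)$, the second equals $\kappa\tau\,\mathbb Ey_i+O(\varepsilon)$. Hence

$$
(1-\kappa\tau)\,\mathbb Ey_i=\mathbb E\langle\hat X_{t+1},\theta+z\rangle+O(\varepsilon)\le\mu_K\big(\mathbb E\|\theta+z\|_\Sigma^2\big)^{1/2}+C\varepsilon.\tag{15}
$$

For the inequality, bound the played score by the largest of the $K$ scores. Given $\mathcal H$ and $O$, these are independent centered Gaussians with variance $\|\theta+z\|_\Sigma^2$.

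Lemma 6 with $F=Q\theta$ gives

$$\mathbb E\langle\theta,z\rangle=-\mathbb E\operatorname{tr}(Q\Pi)=-\tau+O(\varepsilon).$$

Also,

$$\mathbb E\,z^\top\Sigma_xz\le\lambda\,\mathbb E\|Pz\|^2\le\lambda\big(\tau+C\sqrt{m/n}\big)^2\le\lambda\tau^2+C\varepsilon.$$

Expanding the square and using (8),

$$
\begin{aligned}
\mathbb E\|\theta+z\|_\Sigma^2&\le(1+\lambda)(1-2\tau)+\tau+\lambda\tau^2+C\varepsilon\\
&=(1-\tau)+\lambda(1-\tau)^2+C\varepsilon\\
&=(1-\kappa\tau)^2(1+\lambda)(1-w)+C\varepsilon .
\end{aligned}
$$

The main term is at least $ct/n$. Take square roots and substitute into (15). ∎

*Proof of Theorem 1(b).* Apply Lemma 7 with $\mathcal H=\mathcal F_t$, $w=w_t$ and the matrix $Q$ of Lemma 3. The conditions on $\tau$ and $Q$ follow from (9) and Lemma 3. By (12), $z=v-\zeta$. Theorem 4 then gives $\mathbb E\|Pz+\tau\theta\|^2\le Cm/n$ and

$$\mathbb E\|z\|^2\le\big(\sqrt{\tau+C\varepsilon}+C\sqrt{m/n}\big)^2\le\tau+C\varepsilon .$$

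Subtract the conclusion of Lemma 7 from the oracle's reward and sum using (14). ∎

*Proof of Theorem 1(a).* Rotating the instance and all decision sets rotates $\hat\theta_t$ and leaves the indices and rewards of SRLB unchanged. Its expected regret on an instance thus equals its expected regret on the random rotation, which we now bound.

Let $\rho$ be the cosine between $\hat\theta_t$ and $\theta$ in the $\Sigma$ inner product, with $\rho=0$ if $\hat\theta_t=0$. Given $\mathcal F_t$ and $O$, the score and the mean reward of each fresh action are jointly Gaussian with correlation $\rho$. The conditional expected reward in round $t+1$ is therefore $\mu_K\sqrt{1+\lambda}\,\rho$.

Put $U=Pv+\tau\theta$. On $\mathcal G$, bounding the distance from $\theta$ to the span of $\hat\theta_t$ gives

$$
(1+\lambda)(1-\rho^2)\le\Big\|\frac{\hat\theta_t}{1-\kappa\tau}-\theta\Big\|_\Sigma^2=\frac{\|v+\kappa\tau\theta\|_\Sigma^2}{(1-\kappa\tau)^2}=\frac{\|v\|^2-\kappa\tau^2+U^\top\Sigma_xU}{(1-\kappa\tau)^2}.
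$$

By (8), it follows that $\rho^2\ge1-w-Y$, where $Y=C\big(\big|\|v\|^2-\tau\big|+\|U\|^2\big)$. Hence, on $\mathcal G$,

$$|\rho|\ge\sqrt{1-w}-\frac{Y}{\sqrt{1-w}},$$

and $\mathbb EY\le C\varepsilon$ by Theorem 4.

On $\mathcal G$, the sign of $\rho$ is that of $\langle\hat\theta_t,\theta\rangle=1-\tau+\langle\theta,U\rangle$. Chebyshev's inequality, Theorem 4 and (9) give $\Pr(\mathcal G\cap\{\rho<0\})\le Cmn/t^2$. Since also $\Pr(\mathcal G^c)\le C\varepsilon$,

$$\mathbb E\rho\ge\sqrt{1-w_t}-C\varepsilon\sqrt{n/t}-C\min\{1,mn/t^2\}.$$

Summing with (14) proves (a).

Finally, $w/2\le1-\sqrt{1-w}\le w$ and (9) give $\Psi_T\asymp d\log(1+T/d)$. For $t\ge d$, equation (1) reads $d/t=w_t\big(\mathcal I(K)+O(w_t)\big)$. Thus

$$1-\sqrt{1-w_t}=\frac d{2t\,\mathcal I(K)}+O\Big(\frac{d^2}{t^2}\Big),$$

and summing gives (3). ∎

*Proof of Theorem 2.* Put $\bar\gamma=\mathcal I(\nu_K)/(1+\lambda)=\kappa^2(1+\lambda)\nu_K+R^{-2}$. We apply Lemma 7 with

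$$\mathcal H=\mathcal H_t,\qquad Q=\frac I{d+t\bar\gamma},\qquad w=\frac d{d+t\,\mathcal I(\nu_K)},\qquad\tau=\frac d{d+t\bar\gamma}=\operatorname{tr}Q .$$

Only the two conditions on $z$ need checking.

Let $\bar\xi_s=\mathbb E[\xi_s\mid\mathcal H_s,O]$. Since the policy is forgetful, $\mathcal H_t$ is determined by $\mathcal H_s$, $O$, and the decision sets and noises after round $s$. Given $O$, those later variables are independent of $\mathcal F_s$. Hence $\mathbb E[\xi_s\mid\mathcal H_t,O]=\bar\xi_s$, and

$$z=\frac{\sum_{s\le t}\bar\xi_s-(d-1)\theta}{d+t\bar\gamma}.$$

The $\bar\xi_s$ are martingale differences orthogonal to $\theta$, and $\mathbb E\|P\bar\xi_s\|^2\le\mathbb E\|P\xi_s\|^2\le Cm$. Therefore

$$\mathbb E\|Pz+\tau\theta\|^2\le C(mt+1)/n^2\le Cm/n.$$

To bound $\mathbb E\|z\|^2$, fix $s$ and put $y=D_s\theta$ and $J_i=\sum_{j\ne i}y_jH\hat x_{s,j}$. Then

$$\bar\xi_s=\big(y_{i_s}H+R^{-2}\eta_s\Pi\big)\hat X_s+\bar J,\qquad\bar J=\mathbb E[J_{i_s}\mid\mathcal H_s,O].$$

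The noise $\eta_s$ is centered and independent of the choice, and $\|H\|\le\kappa$. By (5) with $A=I$, the first term has second moment at most

$$\mathbb E\Big[\big(\kappa^2\max_jy_j^2+R^{-2}\big)\max_j\|\hat x_{s,j}\|^2\Big]\le d\bar\gamma+C\sqrt{md}.$$

For the second term, condition throughout on $\mathcal H_{s-1}$ and $O$. The new information in $\mathcal H_s$ consists of $(i_s,\hat X_s)$ and the independent noise $\eta_s$. Let $p_i(x)=\Pr(i_s=i\mid\hat x_{s,i}=x)$. When $i_s=i$ and $\hat X_s=x$,

$$\bar J=\frac{\mathbb E\big[J_i\mathbf 1\{i_s=i\}\mid\hat x_{s,i}=x\big]}{p_i(x)}.$$

The vector $J_i$ is independent of $\hat x_{s,i}$, and $\mathbb E\langle a,J_i\rangle^2\le C$ for every unit vector $a$. Applying Cauchy–Schwarz in each direction $a$ gives $\|\bar J\|^2\le C/p_i(x)$. The pair $(i_s,\hat X_s)$ has density $p_i(x)$ with respect to the product of counting measure and $N(0,\Sigma)$. Integrating yields $\mathbb E\|\bar J\|^2\le CK$.

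The triangle inequality in $L^2$ now gives $\mathbb E\|\bar\xi_s\|^2\le d\bar\gamma+C\sqrt{md}$. Consequently,

$$\mathbb E\|z\|^2\le\frac{d^2+td\bar\gamma+Ct\sqrt{md}}{(d+t\bar\gamma)^2}\le\tau+C\varepsilon .$$

Lemma 7, the bound $1-\sqrt{1-w}\ge w/2$, and (14) give

$$\mathbb ER_T\ge\frac{\mu_K\sqrt{1+\lambda}}2\sum_{t=0}^{T-1}\frac d{d+t\,\mathcal I(\nu_K)}-C\mathcal E_T .$$

The summand is decreasing in $t$, so the sum is at least its integral over $[0,T]$. This proves the theorem. ∎
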